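# Efficient Supply Networks Can Be Fragile

Claude

*Autonomous unpublished manuscript*

*In the model of Elliott, Golub, and Leduc (2022), a planner who picks one relationship strength for all firms stays a fixed distance from the precipice at which production collapses. We let the planner pick a strength for each of $k$ products, keeping technologies and costs identical across firms. Networks are deep and baseline strength is positive. For productivity below an explicit threshold, we construct networks in which every efficient allocation is productive, yet an unanticipated shock of order $k^{-(1+\alpha)}$ stops all but a bounded number of products. Here $\alpha\in(0,1)$ depends only on the numbers of inputs and suppliers. The exponent is optimal: in every such network, at every productivity, polynomially smaller shocks have a vanishing effect on efficient allocations.* (*JEL* D57, D61, L14)

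Consider an industry in which many kinds of parts are combined into fewer modules, and the modules into a single component on which much of the economy relies. Improving deliveries at the last few stages is cheap, because few firms work there. Improving them at the first stages is expensive. A planner will therefore want to economize upstream and let excellent relationships downstream repair the damage. We ask how close to collapse this logic can bring an economy.

Elliott, Golub, and Leduc (2022), henceforth EGL, show that complex production creates a *precipice*: output drops discontinuously when relationship strength falls below a critical level. Their planner never operates there, since the social return to strength is unbounded near the edge. Fragility is thus a sign of inefficiency. That planner, however, has a single instrument, a strength common to all firms.

We show that the conclusion does not extend, uniformly in the number of products, to a planner who can invest product by product. We also determine how much of it survives. We use EGL's regular networks, in which each product needs $m\ge2$ inputs and each firm has $n\ge2$ potential suppliers per input. We take the deep limit, assume positive baseline strength, and let output depend on the fraction of functioning firms, with a positive marginal product.

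Our first result is an example. When productivity is below a threshold $\kappa_0$, there are networks with $k$ products in which every efficient allocation produces a nonvanishing amount but collapses after a shock of order $k^{-(1+\alpha)}$. The threshold tends to infinity with $m$. When baseline strength is close to the critical level, the example covers productivities at which EGL's planner is both productive and safe. Giving that planner more instruments then creates fragility.

Our second result is a matching lower bound, valid for all regular networks and all productivities. Together the two results show that, below $\kappa_0$, the worst-case safety margin of an efficient network is $k^{-(1+\alpha)+o(1)}$. With two inputs and two suppliers per input,
$$1+\alpha=2\log_2\frac{1+\sqrt5}{2}\approx1.388 .$$
The main step in the lower bound is an inequality limiting how much social value can rest on an unreliable product.

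Sections I and II set up the model and describe efficient investment. Section III gives the main results, Section IV examines the assumptions, and Section V discusses earlier work. Proofs are in the Appendix.

## I. Model: The Network and the Planner

### A. *Products and Reliability*

Fix $m,n\ge2$. A *regular network* consists of $k$ products and, for each product $i$, a set $I(i)$ of $m$ required inputs. Each product is made by a continuum of firms of mass $1/k$. Firms of depth 0 always function. A firm of depth $d>0$ draws, for each input, $n$ potential suppliers of depth $d-1$. If it makes product $i$, each of its relationships operates independently with probability $x_i$, its *strength*. It functions if it obtains every input through an operating relationship with a functioning supplier.

The probability of functioning therefore satisfies $\rho_i(\mathbf x,0)=1$ and
$$\rho_i(\mathbf x,d)=\prod_{j\in I(i)}\Big(1-\big(1-x_i\rho_j(\mathbf x,d-1)\big)^n\Big).$$
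It decreases in $d$ to a limit $\rho_i(\mathbf x)$, the *reliability* of product $i$. Aggregate reliability is $\rho(\mathbf x)=\frac1k\sum_i\rho_i(\mathbf x)$. A product is *active* if its reliability is positive.

When all strengths equal $x$, the recursion iterates $\mathcal R_x(r)=(1-(1-xr)^n)^m$, whatever the network. Reliability is then zero below a threshold $x_{\rm crit}$ and jumps to $r_{\rm crit}>0$ at that threshold.

### B. *The Planner's Problem*

The planner chooses a profile $\mathbf x\in[\underline x,1]^k$ to maximize
$$W(\mathbf x)=h(\rho(\mathbf x))-\frac1{\kappa k}\sum_i c(x_i-\underline x),$$
where $\kappa>0$ is productivity and $\underline x$ is baseline strength. We maintain two properties throughout.

**Property A:** The function $h$ is concave and continuously differentiable on $[0,1]$, with $h(0)=0$ and $h'(1)>0$.

**Property B:** We have $0<\underline x<x_{\rm crit}$. On $[0,1-\underline x)$, the derivative $c'$ is continuous, strictly increasing, and unbounded, with $c(0)=c'(0)=0$. At the right endpoint, $c$ equals its possibly infinite limit.

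Relative to EGL's assumptions on output and firms' costs, we add $\underline x>0$ and $h'(1)>0$, and we apply their output function to asymmetric profiles. A maximizer of $W$ is called *efficient*. One exists because $W$ is upper semicontinuous. As in EGL's definition of fragility, a *shock* of size $\epsilon$ is unanticipated and replaces $\mathbf x$ by $\mathbf x-\epsilon\mathbf 1$.

### C. *The Exponent*

It is convenient to take logarithms. Let $\xi_i=-\log x_i$, let $y_i=-\log\rho_i(\mathbf x)$, and define
$$\phi(u)=-\log\big(1-(1-e^{-u})^n\big),\qquad p=\phi',\qquad F=m\phi .$$
Then $y$ is the least solution in $[0,\infty]^k$ of
$$y_i=\sum_{j\in I(i)}\phi(u_{ij}),\qquad u_{ij}=\xi_i+y_j. \tag{1}$$
In particular, $-\log x_{\rm crit}=\max_u\,(u-F(u))$.

The strictly convex function $F$ has a unique positive fixed point $y_*$. Put $p_*=p(y_*)$, which lies in $(1/m,1)$, and define
$$\alpha=\frac{\log(1/p_*)}{\log m}\in(0,1),\qquad \kappa_0=\frac{1-p_*}{mp_*}\cdot\frac{x_{\rm crit}\,c'(x_{\rm crit}-\underline x)}{h'(0)}. \tag{2}$$
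The number $e^{-y_*}$ is the unstable fixed point of $\mathcal R_1$. If suppliers are less reliable than this, even perfect relationships cannot stop reliability from decaying downstream. For $m=n=2$, we have $e^{-y_*}=(3-\sqrt5)/2$ and $p_*=3-\sqrt5$, which gives the exponent in the introduction.

## II. Efficient Investment

### A. *Social Weights*

Fix a profile and restrict attention to active products. Write $r_i=\rho_i(\mathbf x)$. Let $P_{ij}=p(u_{ij})$ for $j\in I(i)$, and $P_{ij}=0$ otherwise. This is the elasticity of $i$'s reliability with respect to that of its input $j$. Let $a_i=\sum_jP_{ij}$. The *weights* $\lambda$ solve
$$\lambda_j=r_j+\sum_i\lambda_iP_{ij}. \tag{3}$$
A product's weight counts its own output and its contribution to all output downstream.

LEMMA 1: *At an efficient profile, $P$ has spectral radius less than 1, and every active product satisfies*
$$x_i\,c'(x_i-\underline x)=\kappa\,h'(\rho(\mathbf x))\,\lambda_i a_i. \tag{4}$$
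*Hence for each $\zeta>0$ there is $B(\zeta)$, independent of the network, such that $\xi_i\ge\zeta$ implies $\lambda_i\le B(\zeta)$.*

The first statement is EGL's insight in our setting: no fixed network is exactly critical at an optimum. The last says that products of large weight receive nearly perfect relationships.

### B. *How Much Weight an Unreliable Product Can Carry*

A product with nearly perfect relationships can be unreliable only because its inputs are. It then passes much of its weight to those inputs. Tracing upstream, one must eventually reach products with weak relationships, and each of these has bounded weight. Since there are only $k$ products, the original weight cannot have been too large. The next inequality makes this argument quantitative.

LEMMA 2: *There is $\gamma\in(0,y_*)$ such that*
$$D(u)=p(u)^{1/\alpha}(u-\gamma)-\phi(u)+\gamma/m$$
*is strictly decreasing on $[0,y_*]$, strictly increasing on $[y_*,\infty)$, and zero at $y_*$.*

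LEMMA 3: *Fix $\kappa>0$, $s\in[1,1/\alpha)$, and $y_0>0$. There is $C$ such that, at every efficient profile of every regular network,*
$$\sum_{i:\,y_0\le y_i<\infty}\lambda_i^s\le Ck\qquad\text{and}\qquad\sum_{i:\,y_i<\infty}\lambda_i\le Ck .$$

Thus a product whose reliability is bounded away from 1 has weight at most $k^{\alpha+o(1)}$.

## III. Efficient Supply Networks and Their Fragility

### A. *A Fragile Optimum*

THEOREM 1: *Fix $m,n\ge2$ and $\kappa<\kappa_0$. There are constants $C,r_0>0$ such that, for every large $k$, some regular network with $k$ products has the following property. Every efficient profile $\mathbf x$ satisfies*
$$\rho(\mathbf x)\ge r_0\qquad\text{and}\qquad\rho\big(\mathbf x-Ck^{-(1+\alpha)}\mathbf 1\big)\le\frac{m+1}{k}.$$

The network has five parts. Let $\nu_0>0$ be a small constant.

- The *base* has products $z_0,\dots,z_m$, each requiring the other $m$.
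- The *tree* is a complete $m$-ary tree with root $o$. Its height $J$ is the largest integer with $m^{J+1}\le\nu_0k$. Each nonleaf product requires its $m$ children.
- The *core* has products $q_0,\dots,q_m$, each requiring the other $m$, except that $q_0$ requires $o$ in place of $q_m$.
- The *chain* has products $b_1,\dots,b_\ell$, where $\ell=\lceil\sqrt k\rceil$. Product $b_t$ requires $b_{t-1}$ and $z_1,\dots,z_{m-1}$, with $b_0=q_0$.
- The remaining products are *final goods*. They and the leaves of the tree require $b_\ell$ and $z_1,\dots,z_{m-1}$.

If the core stops, so does everything outside the base.

*Why the Optimum Is Fragile.*—The planner must keep the core active. When $\kappa<\kappa_0$, this takes more investment near the leaves than the tree's own output justifies. The difference must be justified by weight passed down from the root. Along the most reliable path, that weight shrinks by a factor of about $p_*$ per level, or faster. The root therefore has weight at least of order $p_*^{-J}$, which is of order $k^\alpha$.

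This weight does not come from the final goods. The chain is cheap to strengthen, and it insulates them from marginal changes in the core. So the weight must come from feedback within the core, which requires the core to be almost critical. A root weight of $k^\alpha$ corresponds to a distance $k^{-2\alpha}$ from the core's precipice. Meanwhile, the tree magnifies a common shock by a factor of about $k^{1-\alpha}$. The ratio of these two quantities is $k^{-(1+\alpha)}$.

### B. *A Matching Lower Bound*

No other network does worse by a power of $k$.

THEOREM 2: *Fix $m,n\ge2$, any $\kappa>0$, and numbers $\beta>1+\alpha$ and $\eta>0$. For all large $k$, every efficient profile $\mathbf x$ of every regular network with $k$ products satisfies*
$$\rho_i(\mathbf x-k^{-\beta}\mathbf 1)\ge\rho_i(\mathbf x)-\eta\qquad\text{for every product }i.$$

The reason is as follows. Total weight is $O(k)$, so to first order a shock $\epsilon$ moves any one product's reliability by $O(k\epsilon)$. The linear approximation remains accurate while this change is small relative to the reciprocal of the largest weight of an unreliable product. By Lemma 3, that weight is at most $k^{\alpha+o(1)}$. Nearly perfect products can have larger weights and need a separate argument.

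Define the *worst-case safety margin* $\Delta_k(\eta)$ as the infimum of shock sizes that reduce aggregate reliability by more than $\eta$, over all regular networks with $k$ products and their efficient profiles.

COROLLARY 1: *If $\kappa<\kappa_0$ and $0<\eta<r_0$, then $\Delta_k(\eta)=k^{-(1+\alpha)+o(1)}$.*

## IV. Discussion of the Model

### A. *Contrast with a Uniform Planner*

Let $\kappa_1=c(x_{\rm crit}-\underline x)/h(r_{\rm crit})$.

PROPOSITION 1:

(*i*) *If $\kappa>\kappa_1$, there is $\epsilon>0$, independent of the network, such that a planner restricted to a common strength chooses at least $x_{\rm crit}+\epsilon$.*

(*ii*) *We have $\kappa_1<\kappa_0$ whenever $x_{\rm crit}-\underline x<(1-p_*)x_{\rm crit}h(r_{\rm crit})/(mp_*h'(0))$.*

(*iii*) *With the other primitives fixed, $\kappa_0\to\infty$ and $\alpha\to1$ as $m\to\infty$.*

Part (i) is a limit form of EGL's Proposition 2. For $\kappa\in(\kappa_1,\kappa_0)$, the network of Theorem 1 withstands shocks of fixed size under the best uniform policy, but not under the best targeted policy. Part (iii) shows that Theorem 1 applies at any given productivity once production is complex enough.

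### B. *The Role of Productivity*

For fixed $m$, some upper bound on productivity is needed in Theorem 1.

PROPOSITION 2: *Fix $x_1\in(x_{\rm crit},1)$. There is $\bar\kappa$ such that, if $\kappa>\bar\kappa$, every efficient profile of every regular network has $x_i\ge x_1$ for all $i$.*

### C. *Robustness*

*Anticipated Shocks.*—One might hope that protecting the few products near the bottleneck would make the example safe at negligible cost. At low productivity it does not.

PROPOSITION 3: *Fix a sufficiently small $\kappa$ and any $\epsilon\in(0,\underline x)$. There is $w_0>0$ such that, for all large $k$, every profile of the network in Theorem 1 with $\rho(\mathbf x-\epsilon\mathbf 1)>(m+1)/k$ has $W(\mathbf x)\le\max W-w_0$.*

A shock costs at most $h(1)$ in output. A planner who assigns this shock a probability below $w_0/h(1)$ therefore still chooses a profile that does not withstand it.

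*Finite Depth.*—Fix a network, and let depths follow distributions $\mu_\tau$ that escape to infinity, as in EGL. Finite-depth welfare is at least $W$. Each $\rho_i(\cdot,d)$ is continuous and decreases in $d$. So if $\mathbf x^\tau\to\mathbf x$, the limit superior of product $i$'s finite-depth reliability is at most $\rho_i(\mathbf x)$. It follows that every limit point of finite-depth optima is efficient in our sense.

## V. Related Literature

The model, the precipice, and the argument that unbounded marginal returns keep a planner off it are due to EGL. Their analysis of heterogeneous products identifies the weakest-link property that spreads the core's failure in our example. They also discuss targeted interventions, but do not bound the margin chosen by a planner who targets products.

Related models also trace fragility to inefficiency. In Acemoglu and Tahbaz-Salehi (2025), equilibrium output can be discontinuous in shocks while the efficient allocation is continuous. Titton (2024) and Ferrari and Pesaresi (2025) find that planners choose more resilient supply chains than firms do. The general idea that optimization can produce fragility is older. It appears in Carlson and Doyle's (1999) theory of highly optimized tolerance and in Levine's (2012) study of production chain length. Our contribution is to exhibit it in the model where the precipice was shown to be inefficient, with matching upper and lower exponents.

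At a technical level, the tree is an amplifier of the kind studied by Moore and Shannon (1956) and Valiant (1984). For $m=n=2$, the map $\mathcal R_1$ is Valiant's. Boppana (1985) proved Valiant's rate optimal for read-once formulas, using a weighted inequality that passes from gate to gate and is tight at the fixed point. Lemmas 2 and 3 borrow that strategy. Our inequality is different: it bounds from below the influence that must be passed upstream, and we apply it to networks with cycles and costly links. The weights $\lambda$ play the role of Domar weights (Hulten 1978), whose concentration governs aggregate volatility in Gabaix (2011) and Acemoglu et al. (2012).

## VI. Concluding Discussion

A network's closeness to collapse does not by itself show that investment is inefficient. In our example, a policy that implemented the efficient profile exactly would leave a vanishing margin. Nor would the slope of aggregate reliability reveal the danger. That slope is governed by $\frac1k\sum_i\lambda_ia_i$, which Lemma 3 bounds by a constant.

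Our results concern the worst input–output structure, and say nothing about how common it is. We have also not located the exact productivity, between $\kappa_0$ and $\bar\kappa$, above which efficient networks have a uniform margin.

## Appendix: Proofs

The letter $C$ denotes positive constants that may change from line to line. They depend on the primitives and on parameters fixed in the statement, but not on $k$, the network, or the profile. Write $\bar\xi=-\log\underline x$.

### A. *Preliminaries*

With $t=1-e^{-u}$ and $w=1/(e^u-1)$, differentiation gives
$$p(u)=\frac{nt^{n-1}}{1+t+\dots+t^{n-1}},\qquad\frac1{p(u)}=\frac1n\sum_{l=0}^{n-1}(1+w)^l. \tag{5}$$
We use the following facts.

- **(F1)** We have $\phi(0)=p(0)=0$. For $u>0$, we have $0<p<1$, $p'>0$, and $u-\log n\le\phi(u)<u$.
- **(F2)** On bounded intervals, $\phi$, $p$, and $p'$ are within constant factors of $u^n$, $u^{n-1}$, and $u^{n-2}$, respectively.
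- **(F3)** We have $e^{-u}/2\le1-p(u)\le Ce^{-u}$ and $p'(u)\le Ce^{-u}$.
- **(F4)** The function $p\circ\phi^{-1}$ is concave.

The first three follow from the definition of $\phi$ and (5), using $1/p\ge1+w/2$ for the lower bound in (F3). Fact (F4) says that $p'/p$ decreases, which follows from (6) below. Fact (F1) also gives $y_*\le2\log n$.

Consider a set of products closed under taking inputs. A nonnegative vector $\tilde y$ on that set is a *supersolution* if $\tilde y_i\ge\sum_{j\in I(i)}\phi(\xi_i+\tilde y_j)$ throughout. Induction on depth then gives $y\le\tilde y$ on the set.

### B. *Proof of Lemma 1*

Replace $\xi$ by $(1-t)\xi$, and let $y^t\le y$ be the resulting solution. Cost rises by $O(t)$, since strengths equal to 1 do not move. Efficiency and $h'(1)>0$ imply that $(y-y^t)/t$ stays bounded on the active set as $t\downarrow0$. Any limit point $v\ge0$ satisfies $v_i=(Pv)_i+a_i\xi_i$.

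Suppose $P$ has spectral radius at least 1. Let $g\ge0$ be a corresponding nonzero left eigenvector. Multiplying the last identity by $g$ gives $\sum_ig_ia_i\xi_i\le0$, so $\xi=0$ on the support of $g$. Each input $j$ of a product in this support either lies in the support or has $y_j=0$. Zero is therefore a supersolution on the union of the support with $\{j:y_j=0\}$. The corresponding rows of $P$ vanish, so $g^\top P=0$, a contradiction.

Extend $\phi$ by zero to negative arguments. The implicit function theorem now gives a continuously differentiable branch of solutions to (1) on the active set. These are supersolutions, so welfare computed from them is a lower bound for $W$, with equality at $\mathbf x$. Hence $\mathbf x$ locally maximizes this lower bound, whose derivative in $\xi_i$ is
$$\frac1k\Big(\frac{x_ic'(x_i-\underline x)}{\kappa}-h'(\rho(\mathbf x))\lambda_ia_i\Big).$$
Property B rules out both endpoints, which gives (4). Finally, $\xi_i\ge\zeta$ bounds the left side of (4) and implies $a_i\ge mp(\zeta)$. This gives $B(\zeta)$. ∎

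### C. *Proof of Lemma 2*

Let $\theta=1/\alpha$ and $\sigma=\theta-1>0$. For $u>0$, define
$$L=-\log p,\quad G=\frac{p'}p,\quad M=\Big(\frac1G\Big)',\quad E=e^{\sigma L}-1,\quad Q=u-\frac{E}{\theta G}.$$
For any $\gamma$, we have $D'=\theta p^\theta G\,(Q-\gamma)$. Also $D(y_*)=0$, because $p_*^\theta=1/m$ and $\phi(y_*)=y_*/m$.

We claim that $Q\ge0$ implies $Q'>0$. This suffices. Indeed, with $\gamma=0$ we have $D(0)=D(y_*)=0$, so $Q$ has a zero in $(0,y_*)$. By the claim, $Q$ is negative before this zero and strictly increasing after it. The choice $\gamma=Q(y_*)\in(0,y_*)$ then has the stated properties.

*Step 1: A bound on $M$.* From $\log p=\log n-u+(n-1)\log(1-e^{-u})+\phi$, we get $G=(n-1)w-(1-p)$. Since $w'=-w(1+w)$,
$$GM=-\frac{G'}G=w+(1-p)\Big(1+\frac{1+w}G\Big)>0. \tag{6}$$
By (5), $L$ is a convex function of $z=\log(1+w)$ that vanishes at $z=0$. As $dz/du=-w$, the ratio $g=G/L$ satisfies
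$$g\ge\frac w{\log(1+w)}\ge\sqrt{1+w}\ge1 .$$
Thus $(1+w)/G\le g/L$. Using $1-e^{-L}\le L$ and $g\ge1$, we obtain
$$GM-w-g\le(1-e^{-L})-g\Big(1-\frac{1-e^{-L}}L\Big)\le\frac1L\int_0^Lse^{-s}\,ds\le\frac1e<\frac38 .$$
If $w\le5/8$, then $w+3/8\le g$. If $w>5/8$, then
$$w+\frac38\le\sqrt{w(1+w)}=\frac1{2\sinh(u/2)}\le\frac1u .$$
Therefore
$$M\le\frac1L+\max\Big\{\frac1L,\frac1{uG}\Big\}. \tag{7}$$

*Step 2: The claim.* Differentiation gives $\theta Q'=\theta+\sigma(1+E)-EM$. Also $\sigma L=\log(1+E)\ge2E/(2+E)$, so $E/L\le\sigma(1+E/2)$.

If the maximum in (7) is $1/L$, then $EM\le\sigma(2+E)$, and so $\theta Q'\ge1$. Otherwise, $Q\ge0$ gives $E/(uG)\le\theta$. Then $EM\le\sigma(1+E/2)+\theta$, and so $\theta Q'\ge\sigma E/2>0$. ∎

### D. *Proof of Lemma 3*

Let $V(u)=\max\{u-\gamma,0\}$, and consider $p(u)^sV(u)-\phi(u)+\gamma/m$. This function is positive on $[0,\gamma]$ because $F(\gamma)<\gamma$. Beyond $\gamma$ it strictly exceeds $D\ge0$. Since $D$ increases after $y_*$, the function is bounded below by some $2\zeta>0$.

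Use $V(y_j)\ge V(u_{ij})-\xi_i$ and sum over the inputs of $i$. This gives
$$\sum_jP_{ij}^sV(y_j)\ge y_i-\gamma+m(2\zeta-\xi_i).$$
The left side is also nonnegative. Hence
$$\sum_jP_{ij}^sV(y_j)\ge V(y_i)+m\zeta\,\mathbb 1\{y_i\ge\gamma\}-m\bar\xi\,\mathbb 1\{\xi_i\ge\zeta\}. \tag{8}$$
By (3) and $s\ge1$,
$$\sum_i(\lambda_iP_{ij})^s\le\lambda_j^s. \tag{9}$$
Multiply (8) by $\lambda_i^s$ and sum over active products. After applying (9), the terms in $V$ cancel, leaving
$$\zeta\sum_{y_i\ge\gamma}\lambda_i^s\le\bar\xi\,B(\zeta)^sk .$$
This proves the first bound at the threshold $y_0=\gamma$.

Suppose the bound holds at a threshold $\gamma'>0$, and let $\gamma''>F(\gamma')$. A product with $y_i\ge\gamma''$ has an input $j$ with $u_{ij}\ge F^{-1}(\gamma'')$. One possibility is that $\xi_i\ge F^{-1}(\gamma'')-\gamma'$, in which case $\lambda_i\le C$. Otherwise $y_j\ge\gamma'$ and $P_{ij}\ge p(\gamma')$. By (9), the bound therefore holds at $\gamma''$. The infimum $\gamma_0$ of valid thresholds thus satisfies $\gamma_0\le F(\gamma_0)$ and $\gamma_0<y_*$. This forces $\gamma_0=0$.

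For the second bound, take a threshold $y_0$ so small that $y_i<y_0$ implies $a_i\le1/2$. Summing (3) gives
$$\sum_i\lambda_i\le k+\frac12\sum_i\lambda_i+m\sum_{y_i\ge y_0}\lambda_i .$$
The first bound, with $s=1$, completes the proof. ∎

### E. *Proof of Theorem 1*

*Step 1: Efficient profiles are productive.* Give final goods strength $\underline x$ and all other products strength $x_{\rm crit}$. Every reliability is then at least $r_1=\mathcal R_{\underline x}(r_{\rm crit})>0$. For large $k$, at most $2\nu_0k$ products incur a cost. Choose $\nu_0$ so that welfare is at least $h(r_1)/2$.

Every efficient profile then has $\rho\ge r_0:=h^{-1}(h(r_1)/2)$. For large $k$, some product outside the base is therefore active. By the structure of the network, all products are.

*Step 2: Three facts about any profile with an active core.* Put $Y=5\log n$.

(a) *Every core product $i$ has $u_{ij}\le Y$ for all $j\in I(i)$.* By (F1), $y_{q_1}\ge y_{q_0}+y_{q_2}-2\log n$, and likewise with $q_1$ and $q_2$ exchanged. So $y_{q_0}\le2\log n$. Now use $y_j\le u_{ij}\le y_i+\log n$, noting that every core product is at most two steps upstream of $q_0$.

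(b) *At each height in the tree, at least half the products have $y_i\le2Y$.* By Jensen's inequality, the average of $y$ over the children of $i$ is at most $F^{-1}(y_i)$. The function $F^{-1}$ is concave and increasing, and $F^{-1}(Y)\le Y$. Since $y_o\le Y$, the average at every height is at most $Y$.

(c) Take a tree product $i_0$ at height $H$ above the leaves, with $y_{i_0}\le2Y$. Let $i_{t+1}$ be a most reliable child of $i_t$. Then
$$\xi_{i_t}+y_{i_{t+1}}\le F^{-1}(y_{i_t})\le y_{i_t}-\log x_{\rm crit}. \tag{10}$$
In particular, $y_{i_t}\le2Y$ along the path. Fix any $x_1<x_{\rm crit}$. Each step with $x_{i_t}<x_1$ lowers $y$ by at least $\log(x_{\rm crit}/x_1)$. Hence there is a constant $T(x_1)$ such that *any $T(x_1)$ consecutive nonleaf products on the path include one of strength at least $x_1$.*

For the rest of the proof, the profile is efficient. If $j$ has a single customer $i$, then (F3) gives $r_j\le B_0(1-P_{ij})$, where $B_0=2/\underline x$. By (3),
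$$\lambda_j-B_0\le P_{ij}(\lambda_i-B_0). \tag{11}$$

*Step 3: The root has large weight.* Consider a path as in (c), and let $p_t=p(F^{-(t+1)}(2Y))$. Since $F'\ge mp_*>1$ above $y_*$, the sequence $p_t$ decreases to $p_*$ geometrically. Thus $p_0\cdots p_{t-1}\le Cp_*^t$.

By (10), $P_{i_ti_{t+1}}\le p_t$. By (F4), $a_{i_t}\le mp_t$. It follows that $\lambda_{i_t}\le s_t+Cp_*^t\lambda_{i_0}$, where $s_0=0$ and $s_{t+1}=1+p_ts_t$. Note that $s_t\to1/(1-p_*)$. Equation (4) yields
$$x_{i_t}c'(x_{i_t}-\underline x)\le\kappa h'(0)\,mp_ts_t+Cp_*^t\lambda_{i_0}.$$
The first term on the right tends to $(\kappa/\kappa_0)\,x_{\rm crit}c'(x_{\rm crit}-\underline x)$. Since $\kappa<\kappa_0$, there are constants $x_1<x_{\rm crit}$ and $T_0$ such that $t\ge T_0$ and $x_{i_t}\ge x_1$ together imply $p_*^t\lambda_{i_0}\ge1/C$. Apply (c) to the last $T(x_1)$ nonleaf products on the path. We obtain
$$\lambda_{i_0}\ge p_*^{-H}/C\qquad\text{whenever }H\ge T_0+T(x_1). \tag{12}$$
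At the root, this gives
$$\lambda_o\ge k^\alpha/C. \tag{13}$$

Next, fix a constant height $H$ at which (12) applies and its right side exceeds $B_0+1$. Let $\pi_i$ be the product of the entries of $P$ along the path from $o$ to $i$. By (11), $\pi_i\lambda_o\ge\lambda_i-B_0$. By (b), this is at least 1 for half of the $m^{J-H}$ products at height $H$. Therefore
$$\lambda_o\sum_{i\text{ at height }H}\pi_i\ge k/C. \tag{14}$$

*Step 4: The chain passes bounded weight to the core.* Choose $\nu>0$ with
$$m\phi(2\nu)\le\nu,\qquad\phi(Y+\nu)+\nu\le Y. \tag{15}$$
Let $\Lambda=B_0+1+B(\nu)/p(\phi(\nu))^2$, and suppose that $\lambda_{b_1}>\Lambda$. By (11), all chain weights exceed $\Lambda$, so $\xi<\nu$ on the chain.

We first show that $y\le\nu$ on the base. If not, every base product has $y\ge\phi(\nu)$. Each link to a base product then has elasticity at least $p(\phi(\nu))$. Every base product is at most two steps upstream of $b_1$, so its weight exceeds $B(\nu)$. Thus $\xi<\nu$ on the base. By (15), the constant $\nu$ is a supersolution there, a contradiction.

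Now (15) and induction give $y_{b_t}\le Y$ for all $t$. So (11) implies $\lambda_{b_\ell}\ge p(Y+\nu)^{-(\ell-1)}$. For large $k$, this contradicts Lemma 3. Hence $\lambda_{b_1}\le\Lambda$.

*Step 5: The core is almost critical.* Write $\mathcal Q$ for the core. By (3) and Step 4, every $j\in\mathcal Q$ satisfies
$$\lambda_j-\sum_{i\in\mathcal Q}\lambda_iP_{ij}\le1+\Lambda. \tag{16}$$
Also $\lambda_{q_0}P_{q_0o}\ge\lambda_o-1\ge\lambda_o/2$, which is unbounded by (13).

If all core products had $a_i\le1/2$, summing (16) would bound their weights by a constant. So some core product has $a_i>1/2$, and hence $y_i\ge1/C$. The core is strongly connected, and $y_i\ge\phi(y_j)$ whenever $j\in I(i)$. It follows that $y_j\ge1/C$ throughout the core. Then all links within the core have $P_{ij}\ge1/C$, and all core weights are at least $\lambda_o/C$.

Raise every $\xi_i$ by $\epsilon$, and suppose that the core remains active. Let $y^\epsilon$ be the new solution, and put $v=y^\epsilon-y+\epsilon\mathbf 1$. By convexity,
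$$v_i=\epsilon+\sum_{j\in I(i)}\big(\phi(u_{ij}+v_j)-\phi(u_{ij})\big)\ge\epsilon+(Pv)_i. \tag{17}$$
Iterating down the tree and using (14) gives $\lambda_ov_o\ge k\epsilon/C$.

For links within the core, both $u_{ij}$ and $u_{ij}+v_j$ lie in $[1/C,Y]$, by (a) applied to the shocked profile. The corresponding difference in (17) is therefore at least $P_{ij}v_j+v_j^2/C$. Multiply (17) by $\lambda_i$, sum over the core, and use (16). With $\bar v=\max_{j\in\mathcal Q}v_j$, we get
$$\tfrac12\lambda_ov_o\le C\bar v-\lambda_o\bar v^2/C\le C/\lambda_o .$$
Hence $\epsilon\le C/(k\lambda_o)\le Ck^{-(1+\alpha)}$.

Finally, $x_i-\epsilon\le x_ie^{-\epsilon}$. Any larger additive shock therefore stops the core, and with it all products outside the base. ∎

### F. *Proof of Theorem 2*

Choose $\sigma\in(0,1)$ with $1+\alpha+4\sigma<\beta$, and set
$$\epsilon=k^{-1-\alpha-4\sigma},\qquad\omega=k\epsilon,\qquad\delta=k^{-\alpha-2\sigma}.$$
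For large $k$, the shock raises each $\xi_i$ by at most $\epsilon$.

Products with $r_i<\eta$ need no argument. Restrict all vectors and matrices to the products with $r_i\ge\eta$ and their direct and indirect inputs. On this set, $\lambda^\top P\le\lambda^\top-r^\top$. We will construct a supersolution for the shocked system within $C\omega$ of $y$. Since $\omega\to0$, this proves the theorem.

Choose $y_0>0$ so small that every product with $y_i<y_0$ satisfies
$$a_i\le\tfrac18,\qquad2\sum_jP_{ij}y_j^{1-\sigma}\le y_i^{1-\sigma},\qquad r_j\ge\tfrac12\ \text{ for }j\in\{i\}\cup I(i). \tag{18}$$
This is possible because (F2) gives $u_{ij}\le Cy_i^{1/n}$ and $P_{ij}y_j^{1-\sigma}\le Cy_i^{1-\sigma/n}$ for small $y_i$. Let $N$ be the set of these nearly perfect products, and let $U$ be its complement. By Lemma 3, $\lambda_j\le Ck^{\alpha+\sigma}$ on $U$, and $\sum_j\lambda_j\le Ck$.

*Step 1: If $v\ge0$ and $v\ge Pv$, then $\|v\|_\infty\le C\,r^\top v$.* Any $j_0$ begins a path of distinct products $j_0,\dots,j_T$, with $j_t\in I(j_{t+1})$ and $r_{j_T}\ge\eta$. By (F3), $v_{j_t}-v_{j_{t+1}}\le Cr_{j_t}v_{j_t}$. Sum along the path and use $v_{j_T}\le r^\top v/\eta$.

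*Step 2: A linear system with slightly larger elasticities.* For $j\in I(i)$, let
$$\hat P_{ij}=P_{ij}+\delta r_j(P_{ij}+1/k),$$
and let the other entries be zero. Then
$$\big(\lambda^\top(\hat P-P)\big)_j\le\delta r_j(\lambda_j+C),\qquad\lambda^\top\hat P\le(1+C\delta)\lambda^\top. \tag{19}$$
Iterate $v\mapsto(\mathrm{Id}-P)^{-1}\big(\epsilon\mathbf 1+(\hat P-P)v\big)$, starting from zero. The iterates increase, and each satisfies $Pv\le v\le\epsilon\mathbf 1+\hat Pv$. For any iterate, (19) gives
$$r^\top v\le\lambda^\top(v-Pv)\le C\omega+C\delta k^{\alpha+\sigma}\,r^\top v+\delta\,\lambda_N^\top v_N. \tag{20}$$

To bound the last term, write $v_N\le g+\hat P_{NN}v_N$, where $g=\epsilon\mathbf 1+\hat P_{NU}v_U$. Inputs of products in $N$ have reliability at least $1/2$. So (19) gives
$$\lambda_N^\top g\le C\omega+Ck^{\alpha+\sigma}\,r^\top v .$$
For large $k$, the row sums of $\hat P_{NN}$ are at most $1/2$. Iterating the inequality for $v_N$ a total of $T=\lceil\log_2k\rceil$ times and using Step 1, we find
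$$\lambda_N^\top v_N\le T(1+C\delta)^T\lambda_N^\top g+Ck\,2^{-T}\|v\|_\infty\le C\log k\,\big(\omega+k^{\alpha+\sigma}r^\top v\big).$$
Since $\delta k^{\alpha+\sigma}\log k\to0$, (20) yields $r^\top v\le C\omega$. The iterates therefore converge. From now on $v$ denotes their limit, which satisfies
$$v=\epsilon\mathbf 1+\hat Pv,\qquad\|v\|_\infty\le C\omega. \tag{21}$$

*Step 3: Nearly perfect products move less.* Let $f_j=K\omega y_j^{1-\sigma}+4\epsilon$, with the constant $K$ chosen so that $v\le f$ on $U$. For $i\in N$ and large $k$, (21) and (18) give
$$v_i\le2\epsilon+2(Pv)_i,\qquad f_i\ge2\epsilon+2(Pf)_i .$$
Because $2a_i\le1/4$ on $N$, the vector $v-f$ cannot have a positive maximum. Thus $v\le f$. Since $y_j^{1-\sigma}\le k^\sigma(y_j+1/k)$, we obtain
$$v_j\le C\omega k^\sigma(u_{ij}+1/k)\qquad\text{for }j\in I(i). \tag{22}$$

*Step 4: The larger elasticities cover the nonlinearity.* Note that $\omega k^\sigma=o(\delta)$. If $j\in U$, then $P_{ij}\ge p(y_0)$, and (F3) gives
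$$p(u_{ij}+v_j)-P_{ij}\le Cr_j\omega\le\delta r_jP_{ij}.$$
If $j\in N$, then $u_{ij}\le\bar\xi+y_0$ and $r_j\ge1/2$. So (F2) and (22) give
$$p(u_{ij}+v_j)-P_{ij}\le C\omega k^\sigma(u_{ij}+1/k)^{n-1}\le\delta r_j(P_{ij}+1/k).$$
In both cases $p(u_{ij}+v_j)\le\hat P_{ij}$ for large $k$. Put $\tilde y=y+v-\epsilon\mathbf 1$. By convexity and (21),
$$\sum_{j\in I(i)}\phi(\xi_i+\epsilon+\tilde y_j)=\sum_{j\in I(i)}\phi(u_{ij}+v_j)\le y_i+(\hat Pv)_i=\tilde y_i .$$
Thus $\tilde y$ is the required supersolution. ∎

### G. *Proofs for Section IV*

PROOF OF PROPOSITION 1: Under a common strength $e^{-\xi}\ge x_{\rm crit}$, we have $y=F(u)$, where $u$ is the least root of $u-F(u)=\xi$. Since $F'(u)=1$ at the critical strength, reliability has an infinite right derivative there. If $\kappa>\kappa_1$, welfare is positive at $x_{\rm crit}$ and nonpositive below it. The compact set of optimal common strengths therefore lies strictly above $x_{\rm crit}$. This proves (i).

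Part (ii) follows from $c(t)\le tc'(t)$. For (iii), $y_*\to0$ as $m\to\infty$. Hence $x_{\rm crit}\to1$ and $mp_*=y_*p(y_*)/\phi(y_*)\to n$. Now apply (2). ∎

PROOF OF PROPOSITION 2: Fix $x_2\in(x_1,1)$, and raise every strength below $x_1$ to $x_2$. No reliability falls, and the new reliabilities $r'_j$ are all at least $r_{\rm crit}$. Each altered product gains at least
$$\prod_{j\in I(i)}\big(1-(1-x_2r'_j)^n\big)-\prod_{j\in I(i)}\big(1-(1-x_1r'_j)^n\big).$$
By compactness, this is at least some $g_0>0$ independent of the network and of $\kappa$. If $\kappa h'(1)g_0>c(x_2-\underline x)$ and any product was altered, welfare strictly rises. ∎

PROOF OF PROPOSITION 3: Fix $\underline x<x_2<x_1<x_{\rm crit}$. Take $\kappa<\kappa_0$ so small that
$$x_2c'(x_2-\underline x)/\kappa\ge mB_0h'(0)+1.$$
Consider a profile as in the statement, with finite welfare. Its core remains active when every $\xi_i$ rises by $\epsilon$. Call that solution $y^\epsilon$, and note that all its entries are at least $F(\epsilon)$. By facts (b) and (c) in the proof of Theorem 1, the set $S$ of tree products with $x_i\ge x_1$ has at least $k/C$ elements.

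Let $\nu$ be small enough to satisfy (15), $\phi(3\nu)<\nu$, and $2\nu\le F(\epsilon)$. Modify the profile in two ways. On $S$, raise $\xi_i$ by $t_0=\min\{\epsilon,\log(x_1/x_2)\}$. On the base and the chain, replace $\xi_i$ by $\min\{\xi_i,\nu\}$.

Define $Y_0=Y$ and $Y_t=\phi(Y_{t-1}+\nu)+\nu$. This recursion is a contraction on $[0,Y]$ with fixed point below $2\nu$, so $Y_\ell\le2\nu$ for large $k$. The vector equal to $\nu$ on the base, $Y_t$ at $b_t$, and $y^\epsilon$ on the tree and core is a supersolution for the modified profile. Thus $y$ rises by at most $2\nu$ at each input of a leaf or final good.

View the sum of reliabilities in the tree as a function of the tree's strengths and the leaves' inputs. Its derivatives are given by weights satisfying (3) within the tree, with weight $r_o$ at the root. The argument for (11) bounds these weights by $B_0$ at all feasible strengths. So the sum of all reliabilities falls by at most
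$$mB_0t_0|S|+2mB_0\nu k+O(\sqrt k).$$
The cost saving on $S$ is at least $t_0|S|\,x_2c'(x_2-\underline x)/(\kappa k)$. For fixed $\nu$, the added cost on the base and chain is $o(1)$. Welfare therefore rises by at least
$$t_0|S|/k-2mB_0h'(0)\nu-o(1).$$
For small enough $\nu$, this is bounded away from zero. ∎
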